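\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage[font={small,it}]{caption}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\wstar}{w^{\ast}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\title{\bf Online Inverse Optimization in Every Subspace at Once}
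\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal regret of online inverse linear optimization in $\R^{d}$ is $\Theta(\sqrt d)$. Gupta et
al.\ attain it efficiently with a variable metric whose updates can be revoked. We ask which rounds
bear this regret. Call a set of rounds a group of rank $k$ if its actions differ only along a
$k$-dimensional subspace. We give a deterministic, proper, polynomial-time learner that is told
nothing about the groups and has regret $O(k\log(1+\sqrt d/k))$ on every group of rank $k$, for all
$k$ and all horizons. For every $k\ge2$ this is optimal among deterministic proper learners, while
improper learners can do polynomially better. Behind the upper bound is a fact about cutting planes:
the queries can be chosen so that the hidden vector stays forever in a $\mathrm{poly}(d)$ multiple of
an ellipsoid whose shape contracts by a constant factor along every cut and never expands.
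\end{abstract}

\section{Introduction}\label{sec:intro}

A hospital trains one decision aid by letting it watch a senior physician. For each patient the aid
suggests a treatment, sees what the physician prescribes, and revises its guess of how she weighs
the $d$ attributes of a treatment. Suppose the aid carries the best possible guarantee: over its
whole life, its suggestions fall short of hers by $O(\sqrt d)$ in total. The head of a small clinic
in the hospital may still object. The options of his patients differ in only two or three respects,
and an aid trained on them alone would cost them a constant. The guarantee allows the entire
$\sqrt d$ to land on his clinic. Can a single aid promise every such clinic a shortfall that reflects
its own simplicity, without being told what the clinics are? We determine the best such promise, in
the model of \cite{Cai26,Gupta26}.

\smallskip
\noindent\textit{Online inverse linear optimization.} A vector $\wstar$ is hidden in the Euclidean
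unit ball $\Ball\subset\R^{d}$. In round $t=1,2,\dots$:
\begin{enumerate}
\itemsep0pt
\item an adaptive adversary presents a nonempty compact menu $X_t\subseteq\Ball$;
\item the learner picks a recommendation $\hat x_t\in X_t$;
\item the learner is shown an expert action $x_t\in\argmax_{x\in X_t}\ip{\wstar}{x}$.
\end{enumerate}
A \emph{proper} learner fixes an estimate $\hat w_t\ne0$ before the menu arrives and recommends a
maximizer of $\ip{\hat w_t}{\cdot}$. Each subspace $V$ defines a \emph{group}, consisting of the
rounds in which all differences of actions lie in $V$. The \emph{group regret of rank $k$} is
\[
  R_T^{k}\;:=\;\max_{\dim V\le k}\ \sum_{t\le T:\ X_t-X_t\subseteq V}\ip{\wstar}{x_t-\hat x_t}.
\]
All terms are nonnegative, so $R_T^k$ also bounds the regret on any part of a group, and $R_T^{d}$ is
the usual regret. There are infinitely many subspaces, their groups overlap, and a proper learner
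commits before it knows which groups the next round belongs to.

A group of rank $k$ that had a learner to itself would pay $O(\sqrt k)$. With a shared learner, the
only bound we know of is the total regret (Table~\ref{tab:group}). For the algorithm of
\cite{Gupta26} nothing better is true, even when $k=1$ (Remark~\ref{rem:line}).

\begin{table}[t]
\centering\footnotesize
\begin{tabular}{@{}llllll@{}}
\toprule
Method & Group regret $R_T^k$ & Uniform in $T$ & Proper & Determ. & Poly.\ time\\
\midrule
Sakaue et al.\ \cite{SakaueONS} & $O(d\log T)$ & no & yes & yes & yes\\
Cai et al.\ \cite{Cai26} & $O(d)$ & yes & yes & yes & yes\\
Gupta et al.\ \cite{Gupta26}; Zhou \cite{Zhou26} & $O(\sqrt d)$ & yes & yes & yes & yes\\
\midrule
\textbf{This paper} (Cor.~\ref{cor:oilo}) & $O(k\log(1+\sqrt d/k))$ & yes & yes & yes & yes\\
Lower bound, $k\ge2$ (Cor.~\ref{cor:lower}) & $\Omega(k\log(1+\sqrt d/k))$ & --- & yes & yes & ---\\
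Two-action menus (Prop.~\ref{prop:improper}) & $O(\sqrt k\log^{3/2}T)$ & no & no & yes & no\\
\bottomrule
\end{tabular}
\caption{Regret on a group of rank $k$ inside an arbitrary sequence of menus. The first three rows
are bounds on the total regret.}
\label{tab:group}
\end{table}

\paragraph{History.} B\"armann, Pokutta and Schneider \cite{Barmann17} introduced the online problem
and proved regret $O(\sqrt T)$. Bounds logarithmic in $T$ followed
\cite{Besbes25,GGKMPS,SakaueONS}. Regret $O(d)$ for all horizons was obtained by Dewasurendra
\cite{Dewasurendra26} and, properly and efficiently, by Cai et al.\ \cite{Cai26}. Sakaue
\cite{SakaueMMW} reached the optimal order $\sqrt d$. Gupta, Guruganesh, Lin, Mirrokni, Paes Leme and
Woodruff \cite{Gupta26} reached it with a deterministic, proper and efficient rule, the revocable
variable metric RVM, on which we build. Since then Zhou \cite{Zhou26} has lowered the work to
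$O(d^{2})$ per round, Sakaue \cite{SakaueSL} has proved small-loss bounds, and Cosson et al.\
\cite{Cosson26} have obtained $O(\sqrt d)$ for contextual search. These results concern the total
regret. Cai et al.\ also give a rank-adaptive variant, but adapting to the rank of the whole
sequence does not help a group of low rank inside a sequence of full rank.

In prediction with expert advice, regret on overlapping groups is handled by sleeping experts
\cite{FSSW97,BlumMansour,BlumLykouris}. There the losses are observed, and the learner knows which
groups are awake before it acts. A proper learner in our problem has neither advantage.

\paragraph{Reduction to a cutting-plane game.} We use the game of Gollapudi et al.\ \cite{GGKMPS}.

\smallskip
\noindent\textit{Cutting planes with a strong separation oracle.} The learner knows a radius $R>0$
with $\|\wstar\|\le R$. In round $t=1,2,\dots$:
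\begin{enumerate}
\itemsep0pt
\item the learner announces a query $p_t\in\R^{d}$;
\item the oracle sees it and replies with any unit vector $v_t$ for which the unobserved loss
      $r_t:=\ip{\wstar-p_t}{v_t}$ is nonnegative.
\end{enumerate}
Our proofs allow each loss to be capped at $\eps R$, so we define
\[
  \Reg_T^{k}(\eps)\;:=\;\max_{\dim V\le k}\ \sum_{t\le T:\ v_t\in V}\min\{r_t,\eps R\},
  \qquad \Reg_T^{k}:=\Reg_T^{k}(\infty).
\]
The standard reduction \cite{GGKMPS,Gupta26} respects groups. Take $R=1$ and use $p_t$ as the
estimate, or $e_1$ if $p_t=0$. If $x_t\neq\hat x_t$, pass the unit vector $v_t$ along $x_t-\hat x_t$
to the game. Then $\ip{p_t}{v_t}\le0\le\ip{\wstar}{v_t}$, so the reply is legal and the shortfall is at
most $2r_t$. Moreover $X_t-X_t\subseteq V$ implies $v_t\in V$. Hence
\begin{equation}\label{eq:reduction}
  R_T^{k}\;\le\;2\Reg_T^{k}.
\end{equation}

\subsection{Our Results}\label{sec:results}

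We give one deterministic polynomial-time algorithm that, for all $k$, $\eps$ and $T$ simultaneously,
has
\[
  \Reg_T^{k}=O\Bigl(Rk\log\Bigl(1+\frac{\sqrt d}{k}\Bigr)\Bigr),\qquad
  \Reg_T^{k}(\eps)=O\Bigl(\eps Rk\log\Bigl(1+\frac{\sqrt d}{k\eps}\Bigr)\Bigr)
\]
(Theorem~\ref{thm:group}). A group of constant rank pays $O(R\log d)$, and the total regret is still
$O(R\sqrt d)$. The second bound says that the losses in each group decay geometrically, at a rate
set by its own rank: only $O(k\log(1+\sqrt d/(k\eps)))$ of them exceed $\eps R$.

Both bounds are optimal for every $k$ and every $\eps\le\frac12$, even among randomized learners of
the game (Theorem~\ref{thm:lower}). So the $\sqrt k$ that a group would pay on its own is out of
reach, and some $\lceil\sqrt d\rceil$ dimensions can always be made to carry regret
$\Omega(R\sqrt d)$. In inverse optimization this is a price of properness. The lower bound applies to
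deterministic proper learners on $O(d^2)$ menus of two actions (Corollary~\ref{cor:lower}), and on
such menus a deterministic improper learner pays only $O(\sqrt k\log^{3/2}d)$
(Proposition~\ref{prop:improper}).

\paragraph{The permanent metric.} The upper bound comes from a question about revocation. RVM
stretches its metric by a constant factor along every reply. It later takes some stretches back,
because otherwise its query would stall \cite[Remark~3.1]{Gupta26}. Must a learner also give up the
knowledge that those stretches stood for? Write $\|x\|_G:=(x^{\top}Gx)^{1/2}$, fix $\tau:=2^{-12}$, and
consider the metric in which nothing is ever taken back:
\begin{equation}\label{eq:G}
  G_1=I,\qquad s_t=\|v_t\|_{G_t^{-1}}\in(0,1],\qquad g_t=\frac{\sqrt\tau}{s_t}\,v_t,\qquad
  G_{t+1}=G_t+g_tg_t^{\top}.
\end{equation}
This is Shor's space dilation \cite{Shor70}, with a coefficient independent of $d$. We call $G_t$ the
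\emph{permanent metric}. We show (Theorem~\ref{thm:main}) that the queries can be chosen so that
\begin{equation}\label{eq:preview}
  \|\wstar-p_t\|_{G_t}=O(d^{3/2}R)\ \text{ for all }t,\qquad\text{and}\qquad
  \sum_t\frac{r_t}{s_t^{1/3}}=O(R\sqrt d).
\end{equation}
The first statement is an ellipsoid method whose ellipsoid, up to translation, only shrinks. The
classical method contracts by a factor $1-\frac1{d+1}$ along the cut and expands slightly in all other
directions in every round. Faster cutting-plane methods \cite{Vaidya96,JLSW20,Quadratic26} have the
optimal total number of oracle calls, but that guarantee says nothing about a given subspace. The
second statement gives the group bounds, because in any group of rank $k$ all but
$O(k\log(2/\sigma))$ rounds have $s_t<\sigma$, whatever happens in the other rounds.

We count exact arithmetic operations and square roots on real numbers. The constants are large and
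have not been optimized.

\paragraph{The algorithm.} The permanent metric is used only to rescale the reply from $v_t$ to $g_t$.
The query is steered by a second, revocable metric, as in RVM. In place of a single stretch, each
round adds to this metric a \emph{ladder} of stretches, which get lighter and wider as they go up.
For $j\in\Z$ put
\[
  \gamma_j:=8^{-j-3},\qquad h_j:=128\cdot4^{j}.
\]
A \emph{rung} is a pair $(i,j)$ of a round $i$ and a \emph{level} $j$. Its slab, and the metric of a
set $A$ of rungs, are
\[
  L_{ij}:=\{p\in\R^d:\ |\ip{p-p_{i+1}}{g_i}|<h_j\},\qquad
  H(A):=I+\sum_{(i,j)\in A}\gamma_j\,g_ig_i^{\top}.
\]

\begin{definition}[Algorithm LVM, the ladder variable metric]\label{def:alg}
Choose the unit of length so that $R=100\sqrt d$, and let $p_1=0$ and $A_1=\emptyset$. In round $t$,
query $p_t$ and compute $g_t$ from the reply by \eqref{eq:G}. Move along the continuous path $\hat p$
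whose starting point and right derivative are
\[
  \hat p(0)=p_t,\qquad \hat p'(\eta)=\hat H(\eta)^{-1}g_t,\qquad\text{where }\hat H(\eta):=H(\hat A(\eta))
\]
and $\hat A(\eta)$ consists of the rungs in $A_t$ whose slabs contain all of $\hat p([0,\eta])$. Let
\[
  J(\eta):=\bigl\lfloor\log_8\|g_t\|^{2}_{\hat H(\eta)^{-1}}\bigr\rfloor,\qquad
  \alpha_t:=\min\{\eta\ge0:\ \eta\ge2^{-J(\eta)}\},\qquad j_t:=J(\alpha_t).
\]
Stop at time $\alpha_t$, and set $p_{t+1}:=\hat p(\alpha_t)$ and
$A_{t+1}:=\hat A(\alpha_t)\cup\{(t,j):j\ge j_t\}$.
\end{definition}

A rung is \emph{active} from when it is added until the path leaves its slab, and it is then
\emph{revoked}. We call $j_t$ the level of round $t$. The powers are those of the square root, which at
$4^{j}$ has value, slope and curvature of orders $2^{j}$, $2^{-j}$ and $8^{-j}$.

The continuous move, revocation on the boundary of a slab, and the accounting of
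Section~\ref{sec:ledger} are from \cite{Gupta26}. Zhou \cite{Zhou26} also keeps a permanent matrix
beside revocable stretches, using it for light updates that save time and memory. The ladder recalls
the way Atkinson and Vaidya \cite{AtkinsonVaidya} reconsider a constraint whenever its slack doubles.
The main new step is Lemma~\ref{lem:det}. A round has a high level only if the revocable metric has
fallen behind the permanent one. The lemma charges such rounds to revocations at the same or higher
levels, and the refunds of those revocations pay for them.

\paragraph{Organization.} Section~\ref{sec:analysis} proves the upper bounds and
Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:further} discusses the scope of the
guarantee, gives a variant that rarely updates, and treats improper learners.
Section~\ref{sec:conclusion} lists open questions.

\section{Analysis}\label{sec:analysis}

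The first theorem is the precise form of \eqref{eq:preview}.

\begin{theorem}[The permanent metric]\label{thm:main}
For every $\wstar$ with $\|\wstar\|\le R$, every strong separation oracle and every $T\ge1$, LVM
satisfies
\[
  \text{\rm(a)}\ \ \|p_T-\wstar\|^{2}\le2R^{2},\qquad
  \text{\rm(b)}\ \ \sum_{t\le T}\frac{r_t}{s_t^{1/3}}\le800R\sqrt d,\qquad
  \text{\rm(c)}\ \ \|p_T-\wstar\|_{G_T}\le6\cdot10^{6}\,d^{3/2}R .
\]
Its first $T$ rounds take $O(dT(d+T)^{2})$ operations.
\end{theorem}

\begin{theorem}[Group regret]\label{thm:group}
There is an absolute constant $C$ such that, for all $1\le k\le d$, $\eps>0$ and $T$, LVM satisfies
\[
  \Reg_T^{k}(\eps)\le C\eps Rk\ln\Bigl(1+\frac{\sqrt d}{k\eps}\Bigr)
  \qquad\text{and}\qquad
  \Reg_T^{k}\le CRk\ln\Bigl(1+\frac{\sqrt d}{k}\Bigr).
\]
\end{theorem}

With \eqref{eq:reduction} this gives the result for inverse optimization.

\begin{corollary}[Online inverse optimization]\label{cor:oilo}
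A deterministic proper learner has $R_T^{k}=O(k\log(1+\sqrt d/k))$ for all $k$ and $T$. In round $t$
it uses one linear optimization over $X_t$ and $\mathrm{poly}(d,t)$ further operations.
\end{corollary}

All three inequalities of Theorem~\ref{thm:main} are unchanged by a change of the unit of length, so
we prove them with $R=100\sqrt d$. Lemma~\ref{lem:move} describes one move. Lemma~\ref{lem:ledger}
shows that a round of level $j$ costs about $2^{j}$, and that a revocation at level $j$ refunds about
$2^{j}$. Lemma~\ref{lem:det} shows that the refunds cover all but $O(d)$ of the costs.

\subsection{The move}

In round $t$, let $\xi(\eta):=\ip{\hat p(\eta)-p_t}{g_t}$ and $\xi_t:=\xi(\alpha_t)$.

\begin{lemma}[One move]\label{lem:move}
In every round $t$:
\begin{enumerate}
\itemsep0pt
\item[(a)] the path and the time $\alpha_t>0$ are well defined, the move has finitely many linear
  pieces, each revocation happens on the boundary of the rung's slab, and $p_{t+1}$ lies in the slab
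  of every rung of $A_{t+1}$;
\item[(b)] $\alpha_t\ge2^{-j_t}$ and $8^{j_t}\le\|g_t\|^{2}_{\hat H(\alpha_t)^{-1}}\le\|g_t\|^{2}$;
\item[(c)] $0\le\xi_t\le8\cdot4^{j_t}$ and $2\int_0^{\alpha_t}\xi(\eta)\,d\eta\le8\cdot2^{j_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The slabs of one ladder are nested, so its active rungs are those from some level upward. Their
weights form a convergent geometric series, and only the lowest of them can be revoked next. By
induction the path starts inside these $t-1$ open slabs. Its velocity is therefore constant until it
meets the boundary of one of them, where the rungs concerned are revoked and the argument repeats.
Since $\hat H\succeq I$, the speed is at most $\|g_t\|$. As $h_j\to\infty$, only finitely many rungs
are revoked in bounded time.

The metric only decreases along the path, so $J$ is a nondecreasing right-continuous step function.
Thus $\eta-2^{-J(\eta)}$ is increasing and right-continuous. It is negative at $0$ and nonnegative at
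$2^{-J(0)}$, so $\alpha_t$ exists and is positive. The point $p_{t+1}$ lies in the slabs of
$\hat A(\alpha_t)$ by definition, and it is the center of the new slabs.

(b) This follows from the definitions of $\alpha_t$ and $j_t$, and from $\hat H\succeq I$.

(c) Let $j\le j_t$ be the value of $J$ just before time $\alpha_t$. The move has not stopped by then,
so $\alpha_t\le2^{-j}$. For $\eta<\alpha_t$ we have
$0<\xi'(\eta)=\|g_t\|^{2}_{\hat H(\eta)^{-1}}<8^{j+1}$. Hence $0\le\xi_t\le\alpha_t8^{j+1}\le8\cdot4^{j}$
and $2\int_0^{\alpha_t}\xi\le\alpha_t^{2}8^{j+1}\le8\cdot2^{j}$.
\end{proof}

\subsection{The lifetime of a ladder}\label{sec:ledger}

Fix $T\ge0$. A rung \emph{survives} if it belongs to $A_{T+1}$. Let $n_j$ be the number of rounds
$t\le T$ of level $j$, and let $m_j$ be the number of rungs of level $j$ revoked by the end of round
$T$. Put
\[
  N:=\sum_{j\in\Z}2^{j}n_j=\sum_{t\le T}2^{j_t},\qquad M:=\sum_{j\in\Z}2^{j}m_j,\qquad
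  \rho_t:=\ip{\wstar-p_t}{g_t}=\frac{r_t}{64\,s_t}\ge0 .
\]

\begin{lemma}[Costs and refunds]\label{lem:ledger}
$\displaystyle\|p_{T+1}-\wstar\|^{2}+\sum_{t\le T}2^{-j_t}\rho_t\;\le\;R^{2}+9N-28M$.
\end{lemma}

\begin{proof}
We follow $\|p-\wstar\|_H^{2}$, where $p$ is the current point and $H$ is the metric of the active
rungs. It starts at $\|\wstar\|^{2}$. On a linear piece of move $t$ its derivative is
$2\ip{\hat p(\eta)-\wstar}{g_t}=-2\rho_t+2\xi(\eta)$. Adding the rung $(t,j)$ raises it by
$\gamma_j(\rho_t-\xi_t)^{2}$.

Let $q_{tj}$ be the point where that rung is revoked, or $p_{T+1}$ if it survives, and let
$\Delta_{tj}:=\ip{q_{tj}-p_{t+1}}{g_t}$. Removing the rung at $q_{tj}$ lowers the tracked quantity by
$\gamma_j(\rho_t-\xi_t-\Delta_{tj})^{2}$. Once the surviving rungs have also been removed at the end,
the metric is $I$. Therefore $\|p_{T+1}-\wstar\|^{2}-\|\wstar\|^{2}=\sum_{t\le T}\Lambda_t$, where
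\[
  \Lambda_t=\Bigl(-2\alpha_t+2\sum_{j\ge j_t}\gamma_j\Delta_{tj}\Bigr)\rho_t
  \;+\;2\int_0^{\alpha_t}\xi(\eta)\,d\eta\;-\;\sum_{j\ge j_t}\gamma_j\Delta_{tj}(\Delta_{tj}+2\xi_t).
\]
By Lemma~\ref{lem:move}(a), $|\Delta_{tj}|\le h_j$, with equality for a revoked rung. We bound the three
terms in turn.

Since $\gamma_jh_j=2^{-j}/4$, the coefficient of $\rho_t$ is at most $-2\alpha_t+2^{-j_t}\le-2^{-j_t}$. The
integral term is at most $8\cdot2^{j_t}$. In the last sum we use $0\le\xi_t\le8\cdot4^{j_t}$. A revoked
rung has
\[
  \gamma_j\Delta_{tj}(\Delta_{tj}+2\xi_t)\;\ge\;\gamma_jh_j(h_j-2\xi_t)\;\ge\;
  \frac{2^{-j}}{4}\cdot112\cdot4^{j}\;=\;28\cdot2^{j}.
\]
A surviving rung has $-\Delta_{tj}(\Delta_{tj}+2\xi_t)\le\xi_t^{2}$, so the surviving rungs together
add at most $\frac87\cdot8^{-j_t-3}\cdot64\cdot16^{j_t}=2^{j_t}/7$. Thus
\[
  \Lambda_t\;\le\;-2^{-j_t}\rho_t+9\cdot2^{j_t}-28\sum_{j:\ (t,j)\text{ revoked}}2^{j},
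\]
and we sum over $t$.
\end{proof}

\subsection{Comparing the two metrics}

A round whose lowest rung is revoked pays for itself. To count the other rounds of level $j$, we
compare the permanent metric with a metric built from the surviving rungs of level $j$.

\begin{lemma}[Two determinants]\label{lem:det}
$5N\le7M+2130\,d$.
\end{lemma}

\begin{proof}
Fix $j\in\Z$, and let $D$ be the set of rounds $t\le T$ with $(t,j)\in A_{T+1}$. A round outside $D$
either has level above $j$ or has had its rung of level $j$ revoked. So there are $n_{>j}+m_j$ rounds
outside $D$, where $n_{>j}:=\sum_{j'>j}n_{j'}$. Define
\[
  F_t:=\min\{1,\gamma_j^{-1}\}\,I+\sum_{i\in D,\ i<t}g_ig_i^{\top},\qquad
  \Phi_t:=\ln\det G_t-\ln\det F_t .
\]
Then $F_t\preceq G_t$, so $\Phi_t\ge0$. Also $\Phi_1=d\,(-j-3)_+\ln8$, where $x_+:=\max\{x,0\}$. Recall
that $\|g_t\|^{2}_{G_t^{-1}}=\tau$. The matrix determinant lemma gives the following.
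\begin{itemize}
\item If $t\notin D$, then $\Phi_{t+1}-\Phi_t=\ln(1+\tau)\le\tau$.
\item If $t\in D$, then $\Phi_{t+1}-\Phi_t=\ln(1+\tau)-\ln(1+\|g_t\|^{2}_{F_t^{-1}})\le0$, because
      $F_t\preceq G_t$.
\item If $t\in D$ and $j_t=j$, there is a definite decrease. Every rung $(i,j)$ with $i\in D$ and $i<t$
      is still active when move $t$ ends, so $\gamma_jF_t\preceq\hat H(\alpha_t)$. By
      Lemma~\ref{lem:move}(b), $\|g_t\|^{2}_{F_t^{-1}}\ge\gamma_j8^{j}=8\tau$. Hence
      $\Phi_{t+1}-\Phi_t\le\tau-(8\tau-32\tau^{2})\le-6\tau$.
\end{itemize}
At least $n_j-m_j$ rounds fall in the last case. Since $\Phi_{T+1}\ge0$, we obtain
$6\tau(n_j-m_j)\le\Phi_1+\tau(n_{>j}+m_j)$, that is,
\[
  6n_j\;\le\;7m_j+n_{>j}+\frac{d\ln8}{\tau}\,(-j-3)_+ .
\]
Multiply by $2^{j}$ and sum over $j\in\Z$. We have
$\sum_j2^{j}n_{>j}=\sum_{t\le T}\sum_{j<j_t}2^{j}=N$ and
$\sum_j2^{j}(-j-3)_+=\frac18\sum_{i\ge1}i2^{-i}=\frac14$. So $6N\le7M+N+1024\,d\ln8$, and
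$1024\ln8<2130$.
\end{proof}

The whole ladder is needed here. With one stretch per round, a revocation at a low level would earn a
small refund and yet remove the round from $D$ at every level. With the ladder, a round of level at
most $j$ leaves $D$ only by earning the refund of level $j$.

\subsection{Proof of Theorem~\ref{thm:main}}

Lemma~\ref{lem:det} gives $28M\ge20N-8520d$. We substitute this in Lemma~\ref{lem:ledger} and use
$R^{2}=10^{4}d$. For every $T\ge0$,
\begin{equation}\label{eq:master}
  \|p_{T+1}-\wstar\|^{2}+\sum_{t\le T}\bigl(2^{-j_t}\rho_t+11\cdot2^{j_t}\bigr)
  \;\le\;R^{2}+8520\,d\;\le\;2R^{2}.
\end{equation}
Every term on the left is nonnegative, so (a) follows.

For (b), Lemma~\ref{lem:move}(b) gives $8^{j_t}\le\|g_t\|^{2}=\tau/s_t^{2}$, that is,
$2^{-j_t}\ge16\,s_t^{2/3}$. Hence $2^{-j_t}\rho_t\ge r_t/(4s_t^{1/3})$, and the sum in (b) is at most
$8R^{2}=800R\sqrt d$.

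For (c), the term $t=T$ of \eqref{eq:master} is at least $2\sqrt{11\rho_T}$. So
\[
  r_T/s_T\;=\;64\rho_T\;\le\;\tfrac{64}{11}R^{4}\;\le\;6\cdot10^{6}\,d^{3/2}R .
\]
This holds for every legal reply in round $T$, and neither $p_T$ nor $G_T$ depends on that reply. If
$p_T\ne\wstar$, the unit vector along $G_T(\wstar-p_T)$ is a legal reply, and for it
$r_T/s_T=\|\wstar-p_T\|_{G_T}$.

It remains to count operations. We claim that $J\ge-4t$ throughout round $t$. If this holds in all
earlier rounds, then every ladder has total weight at most $8^{4(t-1)}$. So
$\hat H\preceq8^{4(t-1)}G_t$ and $\|g_t\|^{2}_{\hat H^{-1}}\ge8^{-4(t-1)}\tau=8^{-4t}$, as claimed. In the
other direction, $N=O(d)$ by \eqref{eq:master}, and then $M=O(d)$ by Lemma~\ref{lem:ledger}. So no round
and no revoked rung has level above $\log_2d+O(1)$. The first $T$ rounds therefore contain
$O(T(T+\log d))$ revocations and linear pieces, and $J$ can be tracked by counting upward from $-4t$.

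The algorithm stores $G^{-1}$, $H^{-1}$ and, for each ladder, its vector, its center and its lowest
active level. Finding a piece takes $O(d^{2}+Td)$ operations. Revoking a rung, adding a whole ladder,
and updating $G^{-1}$ are Sherman--Morrison updates, each of cost $O(d^{2})$. The total is
$O(dT(d+T)^{2})$. \qed

\subsection{Proof of Theorem~\ref{thm:group}}

The next lemma is the familiar determinant count, used for active stretches in
\cite[Proposition~3.3]{Gupta26}. Because $G_t$ never decreases, it applies to every set of rounds.

\begin{lemma}[Counting in a subspace]\label{lem:count}
Let $V$ be a subspace of dimension $k\ge1$, and let $0<\sigma\le1$. At most $(5k/\tau)\ln(2/\sigma)$
rounds have both $s_t\ge\sigma$ and $\mathrm{dist}(v_t,V)\le\sigma/4$.
\end{lemma}

\begin{proof}
Take $n$ such rounds, and let $F$ be $I$ plus the sum of their matrices $g_tg_t^{\top}$. Put
$y:=\tau n/k$. Add the terms in chronological order. The partial sum before round $t$ is at most
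$G_t$, so each term multiplies the determinant by at least $1+\tau$. Thus $\det F\ge(1+\tau)^{n}$.

By Fischer's inequality, $\det F$ is at most the product of the determinants of the diagonal blocks
of $F$ on $V$ and on $V^{\perp}$. Each $g_t$ has squared norm at most $\tau/\sigma^{2}$, and its
component in $V^{\perp}$ has squared norm at most $\tau/16$. Bounding each block through its trace
gives $\det F\le(1+y/\sigma^{2})^{k}e^{ky/16}$. Since $\ln(1+\tau)/\tau-\frac1{16}\ge0.9$,
\[
  0.9\,y\;\le\;\ln(1+y)+2\ln(1/\sigma)\;\le\;\tfrac12y+\tfrac15+2\ln(1/\sigma).
\]
Hence $y\le\frac12+5\ln(1/\sigma)\le5\ln(2/\sigma)$.
\end{proof}

Fix $V$ of dimension $k$ and put $\lambda:=\sqrt d/(k\eps)$. Suppose first that $\lambda\le1$. By
Theorem~\ref{thm:main}(b) and $s_t\le1$, the loss of all rounds together is at most
$800R\sqrt d=800\,\eps Rk\lambda$, and $\lambda\le\ln(1+\lambda)/\ln2$.

If $\lambda>1$, split the group according to whether $s_t\ge\sigma$. Lemma~\ref{lem:count} handles the
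first part and Theorem~\ref{thm:main}(b) the second:
\begin{equation}\label{eq:split}
  \sum_{t\le T:\ v_t\in V}\min\{r_t,\eps R\}\;\le\;\eps R\,\frac{5k}{\tau}\ln\frac2\sigma
  +800\,\sigma^{1/3}R\sqrt d .
\end{equation}
With $\sigma=\lambda^{-3}$ the right side is $O(\eps Rk\ln(1+\lambda))$. This proves the first bound.
The second follows because $r_t\le2R$ by Theorem~\ref{thm:main}(a), so that
$\Reg_T^{k}=\Reg_T^{k}(2)$. \qed

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower bound for the game]\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le k\le d$,
$0<\eps\le\frac12$ and $T\ge2d^{2}+d\log_2(1/\eps)$. Then there are a random $\wstar$ with
$\|\wstar\|\le R$, drawn before play, and a randomized strong separation oracle against which every
learner, deterministic or randomized, has
\[
  \E\bigl[\Reg_T^{k}(\eps)\bigr]\;\ge\;c\,\eps Rk\ln\Bigl(1+\frac{\sqrt d}{k\eps}\Bigr).
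\]
\end{theorem}

The case $\eps=\frac12$ gives $\E[\Reg_T^k]=\Omega(Rk\log(1+\sqrt d/k))$.

\begin{corollary}[Proper inverse optimization]\label{cor:lower}
Let $2\le k\le d$ and $T=4d^{2}$. For every deterministic proper learner there are a vector
$\wstar\in\Ball$ and a sequence of two-action menus with $R_T^{k}=\Omega(k\log(1+\sqrt d/k))$.
\end{corollary}

We take $R=1$. The instance has many rows of directions, and one hidden row carries a large loss. A
small private coordinate on each direction makes the oracle's replies legal whichever row that is, so
the replies reveal nothing about the row. A sequence of random eliminations then lets the oracle use
some directions again and again.

\subsection{The instance}

Let $b:=1/(4\sqrt d)$, assume that $b\le\eps\le\frac12$, and put $m:=\lceil\eps/b\rceil$. Let $P\ge1$ be
an integer with
\begin{equation}\label{eq:P}
  2mk\cdot2^{18P}\le d,\qquad\text{and put}\qquad n_l:=k\,2^{18(P-l)},\quad b_l:=64^{l}b
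  \qquad(0\le l\le P).
\end{equation}
An \emph{item} is a pair $(i,j)$ with $1\le i\le m$ and $1\le j\le n_0$, and $i$ is its \emph{row}. As
$m+mn_0\le d$, we can choose orthonormal vectors $e_i$ and $e_{ij}$ for the rows and items. Put
$a_{ij}:=(e_i+e_{ij})/\sqrt2$.

Let $I_0$ be the set of all items. Obtain $I_l$ from $I_{l-1}$ by keeping $n_l$ uniformly random items
in each row, independently across rows. Let $\ell(i,j)$ be the largest $l$ with $(i,j)\in I_l$. Choose
a row $i^{\ast}$ uniformly and independently, and set
\[
  \wstar:=\sqrt2\,\Bigl(\eps e_{i^{\ast}}+\sum_{i,j}b_{\ell(i,j)}e_{ij}\Bigr),\qquad\text{so that}\qquad
  \ip{\wstar}{a_{ij}}=\eps\,\mathbf 1[i=i^{\ast}]+b_{\ell(i,j)} .
\]
Since $n_lb_l^{2}=64^{-l}n_0b^{2}$, we have $\|\wstar\|^{2}\le2\eps^{2}+4mn_0b^{2}\le\frac12+\frac18$. For
$l\ge1$, let $\bar a_l$ be the average of $a_{ij}$ over $I_{l-1}$. Then $0<\|\bar a_l\|\le1$ and
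\begin{equation}\label{eq:avg}
  \ip{\wstar}{\bar a_l}\;\le\;\frac{\eps}{m}+\sum_{l'=l-1}^{P}\frac{n_{l'}}{n_{l-1}}\,b_{l'}\;\le\;3b_{l-1}.
\end{equation}

The oracle works in phases $l=1,\dots,P$, and phase $l$ ends after $\lceil mn_l/4\rceil$ draws. In
phase $l$ it treats a query $p$ as follows.
\begin{enumerate}
\itemsep0pt
\item If $\ip{p}{a_{ij}}<0$ for some item, reply $a_{ij}$ for the first such item. Otherwise, if
      $\ip{p}{\bar a_l}>4b_{l-1}$, reply $-\bar a_l/\|\bar a_l\|$. These replies are \emph{fines}.
\item If there is no fine, \emph{draw} an item $(i,j)$ uniformly from $I_l$. If it is new in this
      phase and $\ip{p}{a_{ij}}\le b_l/2$, reply $a_{ij}$. This is a \emph{hit}. Otherwise return to
      step~1 with the same query, moving to the next phase if this one has ended.
\end{enumerate}
After the last phase the oracle gives arbitrary legal replies. By \eqref{eq:avg} and the formula for
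$\ip{\wstar}{a_{ij}}$, every fine and every hit has loss at least $b$, so these replies are legal. A
hit in row $i^{\ast}$ has loss at least $\eps$.

\begin{lemma}[Hits and fines]\label{lem:hits}
Every learner has $\E[\Reg^{k}_{2d^{2}}(\eps)]\ge\eps kP/8$ against this oracle, even if only fines and
hits are counted.
\end{lemma}

\begin{proof}
Modify the learner so that after $d^{2}$ fines it always queries $0$, which is never fined. There are
at most $\sum_{l\ge1}mn_l\le d/2$ hits, so the modified play completes all phases within $2d^{2}$ rounds.
Call the $k$ items of $I_P$ in row $i^{\ast}$ the \emph{winners}, and let $Z\le kP$ be the number of hits
on winners in the modified play.

We first show that the original learner has $\Reg^{k}_{2d^{2}}(\eps)\ge\eps Z$. If there are fewer than
$d^{2}$ fines, the two plays agree, and we take for $V$ the span of the winners' vectors. Otherwise
they agree through fine number $d^{2}$. The fines use at most $mn_0+P\le d$ different vectors, so one
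line receives $d$ of them. Its capped loss is at least $db\ge mkPb\ge\eps kP\ge\eps Z$.

Next, each draw is a hit with probability at least $\frac12$. Consider a draw of phase $l$, and
condition on the learner's random bits, on $I_0,\dots,I_{l-1}$, and on all earlier draws. These determine
all earlier replies, and hence the current query $p$. Given them, $I_l$ is uniform among the choices
that contain the items already drawn in this phase. There are two ways to miss.
\begin{itemize}
\item The item is not new. Fewer than $mn_l/4$ draws have been made in this phase, so this has
      probability at most $\frac14$.
\item The item is new, but $\ip{p}{a_{ij}}>b_l/2=32b_{l-1}$. As $p$ was not fined, Markov's inequality
      shows that at most $mn_{l-1}/8$ items of $I_{l-1}$ have this property. The draw lands in each row
      with probability $1/m$. A row of $I_{l-1}$ has at least $n_{l-1}-n_l\ge n_{l-1}/2$ new items, and
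      by symmetry they are equally likely. So each new item has probability at most $2/(mn_{l-1})$,
      and this case has probability at most $\frac14$.
\end{itemize}
Phase $l$ therefore has at least $mn_l/8$ hits in expectation.

Finally, given $I_0,\dots,I_l$, the hits of phase $l$ are independent of $i^{\ast}$ and of
$I_{l+1},\dots,I_P$. Each item of $I_l$ is then a winner with probability $k/(mn_l)$. So every phase
adds at least $k/8$ to $\E[Z]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Put $\lambda:=\sqrt d/(k\eps)$. Suppose first that $\eps\ge b$. Then $m\le8\eps\sqrt d$, so
$d/(2mk)\ge\lambda/16$. If $\lambda\ge2^{22}$, then $P:=\lfloor\frac1{18}\log_2(\lambda/16)\rfloor\ge1$
satisfies \eqref{eq:P}, and Lemma~\ref{lem:hits} gives the claim.

If $\lambda<2^{22}$, it suffices to prove the bound $\Omega(\sqrt d)$, because
$\eps k\ln(1+\lambda)\le\sqrt d$. Let $k':=\lfloor2^{-22}\sqrt d/\eps\rfloor\le k$. If $k'\ge1$, the lemma
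with rank $k'$ and $P=1$ gives $\eps k'/8=\Omega(\sqrt d)$. If $k'=0$, then $\eps=\Omega(\sqrt d)$. In that
case take $\wstar=\pm e_1$ at random and reply along $\pm e_1$. The first loss is at least $1$ with
probability at least $\frac12$, which is enough.

Now suppose that $\eps<b$. Here the usual argument for binary search applies. Put
$u:=1/(\eps\sqrt k)$. Then $u>4\sqrt{d/k}\ge4$ and $\lambda=u\sqrt{d/k}\le u^{2}$. Draw the first $k$
coordinates of $\wstar$ independently and uniformly from $[-1/\sqrt k,1/\sqrt k]$, and set the others to
zero. For each $i\le k$ in turn, spend $n:=\lfloor\log_2(u/2)\rfloor\ge1$ rounds replying with a legal
choice of $\pm e_i$. Fix the learner's random bits and the other coordinates of $\wstar$. Over all
sequences of replies, the $i$-th coordinates of these $n$ queries take fewer than $2^{n}$ values. The
probability that $\wstar_i$ is within $\eps$ of one of them is at most $2^{n}/u\le\frac12$. Hence
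$\E[\Reg_T^k(\eps)]\ge\eps kn/2=\Omega(\eps k\ln(1+\lambda))$. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

For bounded $d$ the single menu $\{\pm e_1\}$ suffices. For large $d$, consider the game in dimension
$d-1$ with rank $k-1$ and $\eps=\frac12$. The proof above then uses the oracle of Lemma~\ref{lem:hits}.
Call its hidden vector $w$, and put $\wstar:=(w,1)/\sqrt2$. We offer menus
$\{0,(v,-\theta)/\sqrt5\}$ with $\|v\|=1$ and $|\theta|\le2$. In each of them the learner will strictly
prefer $0$ and the expert will strictly prefer the other action, so the shortfall is
$(\ip{w}{v}-\theta)/\sqrt{10}$. The learner is deterministic, so we know its estimate
$(y,z)\in\R^{d-1}\times\R$ before choosing the menu.

If $z\le0$, take $\theta=-2$ and a signed coordinate vector $v$ with $\ip{y}{v}+2z<0$. The shortfall is at
least $1/\sqrt{10}$. If this happens $2d^{2}$ times, then some menu has been used $d$ times, so
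$R_T^{1}=\Omega(d)$ and we are done.

If $z>0$, submit the query $p=y/z$ to the oracle. For a fine or hit $v$, whose loss is $r\ge b$, take
$\theta:=\max\{\ip{p}{v}+b/2,\,-2\}$. Then $\ip{p}{v}<\theta$ and $\ip{w}{v}-\theta\ge\min\{r/2,1\}$, and in
particular $\theta\le1$.

The menus and the expert's choices are functions of the replies alone. The procedure is therefore a
learner for the game (let it query $0$ if the first case has occurred $2d^2$ times). Unless we are done
by the first case, it plays $2d^{2}$ rounds of the game, or finishes all phases, within $4d^{2}$ menus.
By Lemma~\ref{lem:hits}, for some outcome the fines and hits in a subspace $V$ of dimension at most
$k-1$ have capped loss $\Omega(k\log(1+\sqrt d/k))$. Their menus belong to the group of $V\times\R$, and
each shortfall is at least a constant times the capped loss. \qed

\section{Further Properties}\label{sec:further}

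\subsection{The scope of the guarantee}

\begin{remark}[RVM on a line]\label{rem:line}
Let $\wstar=Re_1$, and reply $e_1$ for as long as this is legal. RVM advances by at most $R/(3\sqrt d)$
along the reply in each round \cite[Lemma~2.5]{Gupta26}. It therefore loses at least $R/2$ in each of
its first $\lceil\frac32\sqrt d\rceil$ rounds, and $\Reg_T^{1}\ge\frac34R\sqrt d$. In LVM a repeated reply
makes $\|g_t\|$ grow geometrically, which is what allows the query to speed up.
\end{remark}

\begin{remark}[A polynomial factor is needed]
Suppose that a learner guarantees $\|p_t-\wstar\|_{G_t}\le BR$ for all $t$, with $B\ge1$. Then
$r_t\le BRs_t$. By Lemma~\ref{lem:count}, on any line only $O(i+\log 2B)$ rounds lose more than $2^{-i}R$.
Summing over $i$ gives $\Reg_T^{1}(\frac12)=O(R\log 2B)$. Theorem~\ref{thm:lower} now forces
$B\ge d^{\Omega(1)}$ for large $d$. So the factor in Theorem~\ref{thm:main}(c) can be improved only in its
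exponent and constant.
\end{remark}

\begin{remark}[Nearly low rank]
Consider the rounds whose replies are within distance $\delta\le\frac14$ of a $k$-dimensional subspace.
Inequality \eqref{eq:split} holds for them whenever $4\delta\le\sigma\le1$. For $k\le\sqrt d$, take
$\eps=2$ and $\sigma=\max\{(k/\sqrt d)^{3},4\delta\}$. Their total loss is then
$O(Rk\log(1+\sqrt d/k)+\delta^{1/3}R\sqrt d)$.
\end{remark}

\subsection{Fewer updates}

By Theorem~\ref{thm:main}(c), the learner can bound each loss without seeing it. It can therefore
ignore the rounds whose loss is certain to be negligible.

\begin{proposition}[Ignoring small losses]\label{prop:skip}
Modify LVM so that it leaves its whole state unchanged, including the query and the permanent metric,
in every round with $s_t\le(d(t+1))^{-2}$. Then $\Reg_T^{k}=O(Rk\log(1+\sqrt d/k))$ still holds for all $k$
and $T$. In the first $T$ rounds the query changes $O(d\log(2dT))$ times, and the algorithm uses
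$O(Td^{2}+d^{4}\log^{3}(2dT))$ operations.
\end{proposition}

\begin{proof}
The processed rounds form a legal run of LVM, so Theorems~\ref{thm:main} and~\ref{thm:group} apply to
them. An ignored round has $r_t\le s_t\|p_t-\wstar\|_{G_t}=O(R(t+1)^{-2})$. The ignored rounds thus lose
$O(R)$ in total, which is absorbed because $k\ln(1+\sqrt d/k)\ge\ln2$. By Lemma~\ref{lem:count} with
$V=\R^{d}$, only $n=O(d\log(2dT))$ rounds are processed. They cost $O(dn(d+n)^{2})$ operations, and
computing $s_t$ costs $O(d^{2})$ per round.
\end{proof}

\subsection{Improper learners}

For the total regret, \cite{Gupta26} shows that properness costs at most a constant factor. For groups
it costs more. Take $k=\lceil\sqrt d\rceil$ and $T=4d^{2}$. On two-action menus,
Corollary~\ref{cor:lower} gives $\Omega(\sqrt d)$ for deterministic proper learners, while the next
proposition gives $O(d^{1/4}\log^{3/2}d)$. Its learner is inefficient. It is a weighted vote among
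specialists \cite{FSSW97}, in the manner of the vote over tolerant tests in \cite{Dewasurendra26}.

\begin{proposition}[Two-action menus]\label{prop:improper}
If every menu has two actions and the horizon $T\ge2$ is known, then a deterministic improper learner
has $R_T^{k}=O(\sqrt k\log^{3/2}T)$ for all $k$.
\end{proposition}

\begin{proof}
Let $z_t\in\Ball$ be half the difference of the two actions. The expert's choice is a sign $y_t$ with
$y_t\ip{\wstar}{z_t}\ge0$, and a wrong guess of $y_t$ costs $2|\ip{\wstar}{z_t}|$.

A \emph{voter} is a rule that sees $z_1,\dots,z_t$ and then votes for a sign or abstains. It is
\emph{sound} if each of its votes $y$ satisfies $y\ip{\wstar}{z_t}>0$. The learner follows the weighted
majority of the votes. After a wrong guess, it doubles the weights of the voters who were right and
sets the weights of those who were wrong to zero. The total weight, initially at most $1$, never grows.
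So a sound voter of initial weight $\pi$ votes in at most $\log_2(1/\pi)$ of the rounds guessed wrongly.
Each voter below is described by a list over an alphabet of size $\mathrm{poly}(T)$, so a list of length
$n$ can be given weight $T^{-O(n+1)}$.

\emph{Large costs.} A voter of the first kind has a power of two $\delta\in[1/T,1]$ and a list of rounds
with signs, in which a round may repeat. It starts from $u=0$. In round $t$ it adds $\pm\delta z_t$ to $u$
for each entry of that round, and it votes for the sign of $\ip{u}{z_t}$ if $|\ip{u}{z_t}|>\delta$.
Consider the list that steps toward $\wstar$ for as long as $|\ip{u-\wstar}{z_t}|>\delta$. Each step lowers
$\|u-\wstar\|^{2}$ by at least $\delta^{2}$, so the list has length at most $\delta^{-2}$. Its voter is sound
and votes whenever $|\ip{\wstar}{z_t}|>2\delta$. So $O(\delta^{-2}\log T)$ rounds cost more than $4\delta$. It
follows that the $i$-th largest cost is $O(\sqrt{(\log T)/i})$.

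\emph{Costs in a subspace.} A voter of the second kind has a list of pairs $(t,c_t)$, where
$c_t\in[-1,1]$ is a multiple of $T^{-2}$. Let $W$ be the set of $u\in\Ball$ with
$|\ip{u}{z_t}-c_t|\le T^{-2}$ for all listed rounds up to and including the current one. The voter votes
for a sign if $W$ is nonempty and all its members strictly agree on that sign.

Given $V$ of dimension $k$, list round $t$, with a correct $c_t$, if $z_t\in V$ and
$z_t^{\top}\Sigma^{-1}z_t>1$. Here $\Sigma$ is $T^{-2}I$ plus the sum of $z_iz_i^{\top}$ over the rounds listed
so far. Each entry at least doubles $\det\Sigma$, which grows by a factor of at most $(1+T^{3})^{k}$ in
all. So the list has length $O(k\log T)$. The voter is sound because $\wstar\in W$. In a round with
$z_t\in V$, after a possible new entry, we have $z_t^{\top}\Sigma^{-1}z_t\le1$ and
$\|u-\wstar\|_{\Sigma}^{2}\le4T^{-2}+4T^{-3}<9T^{-2}$ for all $u\in W$. The voter therefore votes whenever
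$|\ip{\wstar}{z_t}|>3/T$.

Hence only $n=O(k\log^{2}T)$ rounds of the group cost more than $6/T$. The group pays at most
$6+\sum_{i\le n}O(\sqrt{(\log T)/i})=O(\sqrt k\log^{3/2}T)$.
\end{proof}

\section{Conclusion and AI Disclosure}\label{sec:conclusion}

In the cutting-plane game, the best regret that one learner can promise to all groups of rank $k$ is
$\Theta(Rk\log(1+\sqrt d/k))$, and a single deterministic polynomial-time learner keeps this promise for
every $k$. It revokes stretches in order to move, but the metric that measures what it knows keeps all
of them.

Several questions remain. We do not know whether the exponent $\frac13$ in Theorem~\ref{thm:main}(b)
can be raised to $1$, or what the best power of $d$ is in part (c). Our proof puts unbounded weights on
the losses, so it gives no guarantee under corrupted feedback, and we have not studied bit complexity.
It is also open whether an efficient improper learner can have group regret
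$\sqrt k\,\mathrm{polylog}(d)$ for arbitrary menus and all horizons.

This paper, including its proofs, was written by Claude, an AI system. The proofs have not been checked
by a proof assistant or by a human referee.

\end{document}
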